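\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[ruled]{algorithm}
\usepackage{algpseudocode}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\FL}{\textsc{Facility Location}}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\cl}{cl}
\newcommand{\OPTfl}{\mathrm{OPT}^{\mathrm{fl}}}
\newcommand{\OPTcl}{\mathrm{OPT}^{\mathrm{cl}}}

\title{Fully-Scalable MPC Facility Location via Random Radii}
\author{Claude}
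\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Czumaj, Gao, Jiang, Krauthgamer and Vesel\'y that uniform \FL{} in high-dimensional Euclidean space has an $O(1)$-approximation in $O(1)$ rounds of fully-scalable Massively Parallel Computation (MPC).

The algorithm has one rule: every point draws a random radius, and opens a facility unless it sees, within that radius, a point whose radius is less than half its own. The cost analysis takes about a page. It compares the output directly with the optimal clusters, and uses neither Mettu--Plaxton radii nor a linear program. It yields the general form of the theorem, for every power $z\ge1$ of the distances, and gives ratio $O(1/\eps)^z$ with total space $n^{1+\eps}\poly(d)$. A variant of the rule solves $k$-\textsc{Median} and $k$-\textsc{Means} with $(1+\mu)k$ centers and ratio $O(1/\mu)$, where the same authors obtained $O(1/\mu^2)$.
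\end{abstract}

\section{Introduction}

In uniform \FL{} we are given $n$ points in $\RR^d$ and must choose a set of facilities. Each facility has the same price, and each point pays its distance to the nearest one. The problem is a close relative of $k$-\textsc{Median} and $k$-\textsc{Means}, where the number of centers is prescribed instead of priced.

We study it in the \emph{Massively Parallel Computation} (MPC) model~\cite{KSV10}. The input is spread over machines with $s$ words of \emph{local memory} each, and the sum of these memories is the \emph{total space}. In one round a machine may compute anything from its own data, and then send and receive up to $s$ words. An algorithm is \emph{fully scalable} if it works with $s=n^\sigma\poly(d)$ for every fixed $\sigma>0$. In this regime even the solution may be too large for one machine.

Early fully-scalable algorithms for high-dimensional clustering had polylogarithmic approximation ratios~\cite{BW18,CLN21}. Czumaj, Gao, Jiang, Krauthgamer and Vesel\'y~\cite{CGJ24} were the first to reach a constant ratio in a constant number of rounds. Their main theorem concerns \FL, and most of its proof is a delicate analysis of the connection cost. We show that a different opening rule makes this analysis unnecessary.

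\subsection{Our Results}

Our main contribution is a new proof of the following theorem.

\begin{theorem}[Simplified version; see Theorem~\ref{thm:fl}]\label{thm:fl-intro}
Fix $\eps,\sigma\in(0,1)$. For any multiset of $n$ points in $\RR^d$, an $O(1/\eps)$-approximate solution to uniform \FL{} can be computed with probability $1-1/\poly(n)$ in $O_\sigma(1)$ MPC rounds, using local memory $n^\sigma\poly(d)$ and total space $O(n^{1+\eps})\poly(d)$.
\end{theorem}

Theorem~\ref{thm:fl} has the same hypotheses, round complexity, space and success probability as the general statement \cite[Theorem~4.1]{CGJ24}. It allows any power $z\ge1$, any local memory $s\ge\poly(d\log n)$ and any $(\Gamma,\Lambda)$-hash, and it outputs both the facilities and an assignment. Its ratio $O(\Gamma)^z$ sharpens the ratio $\Gamma^{O(z)}$ stated there. The same ideas give the second result of~\cite{CGJ24}, with $1/\mu$ in place of $1/\mu^2$.

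\begin{theorem}[Simplified version; see Theorem~\ref{thm:cl}]\label{thm:cl-intro}
Fix $\eps,\sigma\in(0,1)$. Given $k\ge1$, $\mu\in(0,1)$ and $n$ points in $\RR^d$ of aspect ratio $\Delta$, one can compute with probability $1-1/\poly(n)$ at most $(1+\mu)k$ centers whose $k$-\textsc{Median} (or $k$-\textsc{Means}) cost is $O_\eps(1/\mu)$ times the optimum for $k$ centers. This takes $O_\sigma(1)$ MPC rounds, local memory $n^\sigma\poly(d)$ and total space $O(n^{1+\eps}\log(2\Delta))\poly(d)$.
\end{theorem}

\subsection{Technical Overview}

\paragraph{The Original Proof.}
Let $z=1$ and let the opening cost be $1$. The proof in~\cite{CGJ24} starts from the Mettu--Plaxton radius $r_p$ of a point $p$~\cite{MP03}, which is roughly the radius $r$ at which the ball around $p$ holds $1/r$ points. It imports the fact that $\sum_p r_p$ approximates the optimum~\cite{BCIS05,GLS14}, proves that the radii vary smoothly, and estimates them by approximate range counting. It then opens facilities by two rules, one that samples points and one that selects local minima of random labels. A point is routed to a facility along a random sequence whose steps may shrink or grow. Its cost is bounded by a two-parameter induction, which rests on a conditional-probability estimate that plays the two rules against each other.

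\paragraph{Labels as Radii.}
We give each point $p$ a uniform label $t_p\in[0,1]$ and use \emph{the label itself} as its radius. The point stays closed only if it finds, within distance $t_p$, a label below $t_p/2$. Steps can now only shrink, so there is always a facility within distance $2t_p$ of $p$.

For the analysis, let $q$ have the smallest label among the \emph{other} points in the optimal cluster of $p$, and put $R_p=\max\{t_q,\dist(p,q)\}$. This one quantity bounds both costs. Going through $q$, the point $p$ reaches a facility within distance $3R_p$. Also, $q$ keeps $p$ closed unless $t_p=O(R_p)$, an event of probability $O(\E R_p)$. In a cluster of $m$ points, $q$ is a uniformly random other member and $\E t_q=1/m$. Hence the values $\E R_p$ in the cluster add up to at most one opening cost plus twice its connection cost. None of these steps needs exact balls.

\paragraph{Implementation.}
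The rule asks only for the smallest label in an approximate ball. We compute it with the hashing method of \cite[Section~3]{CGJ24}. Section~\ref{sec:mpc} proves the special case that we need, and we claim no novelty for it. The only outside results used for Theorem~\ref{thm:fl} are standard MPC sorting and aggregation.

\subsection{Related Work}

\paragraph{Origins of the Ingredients.}
Selecting local minima of random labels goes back to Luby~\cite{Luby86}, and is used for \FL{} in~\cite{ANS17,CGJ24}. Closest in spirit to our rule is the distributed algorithm of Gehweiler, Lammersen and Sohler~\cite{GLS14}. After computing Mettu--Plaxton radii, it samples points at geometrically increasing rates and gives priority to nearby points sampled earlier. Our $R_p$ can be viewed as a random substitute for $r_p$; the link between $r_p$ and sampling appears in~\cite{BCIS05,CFJ22}. Opening with probability proportional to a distance is an idea of Meyerson~\cite{Mey01}, and it is standard that a random member of a cluster is a good center for it (see, e.g.,~\cite{AV07}). What is new here, to our knowledge, is the use of the label as the radius, together with the direct analysis that this permits.

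\paragraph{Subsequent Work.}
Bhore et al.~\cite{BFO26} construct consistent hashing for doubling metrics in MPC, and thereby carry the results of~\cite{CGJ24} to those metrics. Qian et al.~\cite{QMJS26} sample facilities according to the Mettu--Plaxton radii, obtaining ratio $O(\log n)$ in one shot and $O(1)$ by recursion. For clustering with exactly $k$ centers, Cohen-Addad, Kuhn and Parsaeian~\cite{CKP26} achieve a constant ratio in $O(\log\log n\cdot\log\log\log n)$ rounds, and Czumaj et al.~\cite{CJJ26} achieve it in $O(1)$ rounds. We do not recover these exact-$k$ results. The tools of~\cite{CJJ26} also offer a route to \FL: estimate the Mettu--Plaxton radii, prove that they define a good fractional solution, and round it as in~\cite{ANS17}. Our proof needs none of these three steps.

\section{Preliminaries}

The input $P\subset\RR^d$ is a multiset of $n$ points, and repeated points count as different elements. We write $\dist$ for Euclidean distance, $B(p,r)$ for the closed ball in $\RR^d$, and $B_P(p,r)$ for $B(p,r)\cap P$. The aspect ratio of $P$ is its largest distance divided by its smallest nonzero distance. The notation $O(x)^z$ means at most $(cx)^z$ for an absolute constant $c$, and $\tilde O(n)$ means $n\poly(\log n)$. By convexity,
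\begin{equation}\label{eq:tri}
 (a+b)^z\le 2^{z-1}(a^z+b^z)\qquad\text{for } a,b\ge0,\ z\ge1 .
\end{equation}

\paragraph{The Problems.}
The connection cost of a finite set $F\subset\RR^d$ is $\cl_z(P,F):=\sum_{p\in P}\dist^z(p,F)$. \textsc{Power-$z$} \FL{} with opening cost $\mathfrak f>0$ asks to minimize $\mathfrak f|F|+\cl_z(P,F)$, and its optimum is $\OPTfl$. \textsc{$(k,z)$-Clustering} asks to minimize $\cl_z(P,F)$ subject to $|F|\le k$, and its optimum is $\OPTcl$. The cases $z=1,2$ of the latter are $k$-\textsc{Median} and $k$-\textsc{Means}. For an assignment $a:P\to F$, let $\cost(a):=\sum_{p\in P}\dist^z(p,a(p))$.

\paragraph{Consistent Hashing.}
The general theorem is stated in terms of the following notion.

\begin{definition}[\cite{JLN05,CFJ22}]
A map $\varphi:\RR^d\to\RR^d$ is a \emph{$(\Gamma,\Lambda)$-hash} with diameter bound $\ell$ if any two points with the same value are within distance $\ell$, and $\varphi$ takes at most $\Lambda$ values on any set of diameter at most $\ell/\Gamma$.
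\end{definition}

By scaling, one such map gives one for every $\ell>0$. Increasing $\Gamma$ only weakens the definition, so we take $\Gamma\ge2$. As in~\cite{CGJ24}, \emph{access} to $\varphi$ means that every machine holds it. Since local computation is free, a machine can evaluate $\varphi$ and produce the $j$-th value that $\varphi$ takes on a given ball.

\paragraph{Basic MPC Operations.}
Throughout, $s\ge\poly(d\log n)$ for a large enough polynomial.

\begin{fact}[\cite{Goo99,GSZ11}]\label{fact:mpc}
On $N\le\poly(n)$ records of $O(d)$ words each, the following take $O(\log_s n)$ rounds and $N\poly(d)$ total space: sorting; broadcasting or replicating records, up to $N$ copies in all; and grouping the records by a field and telling each record the minimum, or the sum, over its group.
\end{fact}

The last two operations are done by passes through an $s^{\Omega(1)}$-ary tree of machines, after sorting.

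\section{MPC Primitive for Minima in Approximate Balls}\label{sec:mpc}

For $\beta\ge2$, we call sets $A(p,r)$, indexed by $p\in P$ and $r>0$, \emph{$\beta$-approximate balls} if
\begin{equation}\label{eq:balls}
 B_P(p,r/\beta)\subseteq A(p,r)\subseteq B_P(p,r).
\end{equation}

\begin{lemma}[Minimum Queries]\label{lem:query}
A $(\Gamma,\Lambda)$-hash determines $\beta$-approximate balls on $P$, with $\beta=8\Gamma$, that depend on $r$ only through $\lfloor\log_2 r\rfloor$ and support the following \emph{query}. Given $r$ and a key for each point, every $p\in P$ learns the minimum key in $A(p,r)$ and a point attaining it. A query takes $O(\log_s n)$ rounds and $\Lambda n\poly(d)$ total space.
\end{lemma}

\begin{proof}
If $\Lambda\ge n$, there is room to list all pairs of points, and we use exact balls. Otherwise, scale the hash $\varphi$ to have diameter bound $\ell:=2^{\lfloor\log_2r\rfloor-1}\in(r/4,r/2]$, and define
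\[
 B_p:=B\big(p,\ell/(2\Gamma)\big),\qquad A(p,r):=\{q\in P:\varphi(q)\in\varphi(B_p)\}.
\]
The radius of $B_p$ exceeds $r/\beta$. Each $q\in A(p,r)$ is within $\ell$ of a point of $B_p$, and hence within $2\ell\le r$ of $p$. This gives~\eqref{eq:balls}.

Since $B_p$ has diameter $\ell/\Gamma$, we have $|\varphi(B_p)|\le\Lambda$. Make $\Lambda$ copies of each $p$, and let the $j$-th copy request the $j$-th value in $\varphi(B_p)$, if there is one. Let each $q\in P$ offer itself and its key under the value $\varphi(q)$. Group requests and offers by hash value, so that each request learns the offer of minimum key in its group, if any. Then group the requests by $p$ and take the minimum again. This is a constant number of operations from Fact~\ref{fact:mpc} on $O(\Lambda n)$ records.
\end{proof}

\begin{lemma}[Assignment]\label{lem:assign}
Given $F\subseteq P$ and $M>0$ with $\dist(p,F)\le M$ for all $p\in P$, one can compute by $O(\log n)$ parallel queries an assignment $a:P\to F$, and its cost, such that
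\[
 \cost(a)\le(2\beta)^z\cl_z(P,F)+(\beta M/n)^z .
\]
\end{lemma}

\begin{proof}
Use key $0$ on $F$ and key $1$ elsewhere, and query the radii $\beta M/2^i$ for $0\le i\le\lceil2\log_2n\rceil$. Every radius that is at least $\beta\dist(p,F)$, including the largest one, returns a point of $F$ to $p$. Let $a(p)$ be the point of $F$ returned at the smallest successful radius. Then $\dist(p,a(p))\le\max\{2\beta\dist(p,F),\,\beta M/n^2\}$. Summing the $z$-th powers gives the bound, and Fact~\ref{fact:mpc} computes the sum.
\end{proof}

\begin{remark}[Choosing the hash]\label{rem:hash}
Theorems~\ref{thm:fl-intro} and~\ref{thm:cl-intro} follow from their general versions by the same two tools as in~\cite{CGJ24}. First, a suitably scaled random sign matrix maps $P$ to dimension $d'=\Theta(\log n)$ so that, with probability $1-1/\poly(n)$, each distance in $P$ is multiplied by a factor in $[1,2]$~\cite{JL84,Ach03}. Then $\beta$-approximate balls for the image are $2\beta$-approximate balls for $P$, and we run all queries on the image. Second, for every $\Gamma\in[8,2d']$ there is a $(\Gamma,\Lambda)$-hash on $\RR^{d'}$ with $\Lambda=e^{8d'/\Gamma}\cdot O(d'\log d')$ and a description of $\poly(d')$ bits \cite[Theorem~5.1]{CFJ22}. A suitable $\Gamma=O(1/\eps)$ gives $\Lambda\le n^{\eps/2}\poly(\log n)$.
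\end{remark}

\section{Power-$z$ Facility Location}\label{sec:fl}

\begin{theorem}\label{thm:fl}
Let $z\ge1$ and $\mathfrak f>0$. Suppose that a multiset $P$ of $n$ points in $\RR^d$ is stored on machines with local memory $s\ge\poly(d\log n)$, all with access to the same $(\Gamma,\Lambda)$-hash. Then a randomized MPC algorithm computes facilities $F\subseteq P$ and an assignment $a:P\to F$ such that, with probability $1-1/\poly(n)$,
\[
 \mathfrak f|F|+\cost(a)\le O(\Gamma)^z\cdot\OPTfl .
\]
It takes $O(\log_s n)$ rounds and $\Lambda\poly(d)\cdot\tilde O(n)$ total space.
\end{theorem}

We divide all distances by $\mathfrak f^{1/z}$, so that from now on $\mathfrak f=1$ and $\OPTfl\ge1$. Algorithm~\ref{alg:fl} chooses the facilities. We bound its expected cost for arbitrary $\beta$-approximate balls, and then implement it with the queries of Section~\ref{sec:mpc}.

\begin{algorithm}[H]
\caption{Choosing the facilities}\label{alg:fl}
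\begin{algorithmic}[1]
\State each $p\in P$ independently draws a \emph{label} $t_p\in(0,1]$ such that $t_p^z$ is uniform
\State $F\gets\{p\in P:\text{no }q\in A(p,t_p)\text{ has }t_q<t_p/2\}$
\end{algorithmic}
\end{algorithm}

\subsection{Partners in the Optimal Clusters}

Fix a finite set $C\subset\RR^d$ of centers, and partition $P$ into at most $|C|$ \emph{clusters} by sending each point to a nearest center. The next definition is used only in the analysis.

\begin{definition}\label{def:partner}
If $p$ lies in a cluster $Q$ with $|Q|\ge2$, its \emph{partner} $\pi(p)$ is the point of smallest label in $Q\setminus\{p\}$, and
\[
 R_p:=\max\{t_{\pi(p)},\ \dist(p,\pi(p))\}.
\]
If $p$ is alone in its cluster, set $\pi(p):=p$ and $R_p:=1$.
\end{definition}

In both cases $t_{\pi(p)}$ and $\dist(p,\pi(p))$ are at most $R_p$, and both $\pi(p)$ and $R_p$ are independent of $t_p$.

\begin{lemma}\label{lem:partner}
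We have
\[
 \sum_{p\in P}\E\dist^z(p,\pi(p))\le2^z\cl_z(P,C)
 \qquad\text{and}\qquad
 \sum_{p\in P}\E R_p^z\le|C|+2^z\cl_z(P,C).
\]
\end{lemma}

\begin{proof}
A singleton cluster adds $0$ to the first sum and $1$ to the second. Let $Q$ be a cluster with center $c$ and $m\ge2$ points. By symmetry $\pi(p)$ is uniform in $Q\setminus\{p\}$. The triangle inequality through $c$ and~\eqref{eq:tri} give
\[
 \sum_{p\in Q}\E\dist^z(p,\pi(p))
 \le\frac{2^{z-1}}{m-1}\sum_{p\in Q}\ \sum_{q\in Q\setminus\{p\}}\big(\dist^z(p,c)+\dist^z(q,c)\big)
 =2^z\sum_{p\in Q}\dist^z(p,c).
\]
Next, $t_{\pi(p)}^z$ is the minimum of $m-1$ independent uniform variables, so its mean is $1/m$ and $\sum_{p\in Q}\E t_{\pi(p)}^z=1$. Now use $R_p^z\le t_{\pi(p)}^z+\dist^z(p,\pi(p))$ and sum over the clusters.
\end{proof}

\subsection{Opening and Connection Costs}

Take $C$ to be an optimal set of facilities. Lemma~\ref{lem:partner} then gives
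\begin{equation}\label{eq:R}
 \sum_{p\in P}\E R_p^z\le2^z\,\OPTfl .
\end{equation}

\begin{lemma}[Opening Cost]\label{lem:open}
$\E|F|\le(2\beta)^z\,\OPTfl$.
\end{lemma}

\begin{proof}
Suppose that $t_p>\beta R_p$. Then $\dist(p,\pi(p))<t_p/\beta$, so $\pi(p)\in A(p,t_p)$. Also $t_{\pi(p)}<t_p/\beta\le t_p/2$, so $p\notin F$. Since $t_p^z$ is uniform and independent of $R_p$,
\[
 \Pr[p\in F]\le\Pr[t_p^z\le\beta^zR_p^z]\le\beta^z\E R_p^z .
\]
Sum over $p$ and apply~\eqref{eq:R}.
\end{proof}

\begin{lemma}[Connection Cost]\label{lem:conn}
Every $p\in P$ satisfies $\dist(p,F)\le2t_p$, and $\E\cl_z(P,F)\le6^z\,\OPTfl$.
\end{lemma}

\begin{proof}
We prove the first claim by induction in increasing order of labels. It is trivial if $p\in F$. Otherwise some $q$ has $\dist(p,q)\le t_p$ and $t_q<t_p/2$, and so $\dist(p,F)\le t_p+2t_q\le2t_p$. Applying this claim to the partner of $p$ gives
\[
 \dist(p,F)\le\dist(p,\pi(p))+2t_{\pi(p)}\le3R_p .
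\]
Take $z$-th powers, sum over $p$ and apply~\eqref{eq:R}.
\end{proof}

\subsection{MPC Implementation: Proof of Theorem~\ref{thm:fl}}\label{sec:impl}

We use the balls of Lemma~\ref{lem:query}, so $\beta=8\Gamma$. A \emph{trial} draws the labels, and is discarded if some label is below $1/(4n)$. This happens with probability at most $n(4n)^{-z}\le1/4$. Otherwise $\lfloor\log_2t_p\rfloor$ lies in a fixed range of $O(\log n)$ integers. We make one query for each of them, in parallel, with the labels as keys. Every $p$ thus learns the smallest label in $A(p,t_p)$, and hence whether $p\in F$.\footnote{Labels fit in $O(1)$ words. Except with probability $1/\poly(n)$, the first $O(\log n)$ bits of the uniform numbers $t_p^z$ decide all the $\poly(n)$ comparisons involving labels in a trial. If they do not, we discard that trial too.}

Next, Lemma~\ref{lem:assign} with $M=2$ computes an assignment $a$, and we sum up the value $V:=|F|+\cost(a)$. It satisfies
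\[
 V\le V':=|F|+(2\beta)^z\big(\cl_z(P,F)+1\big).
\]
The variable $V'$ is defined whether or not the trial is discarded. By Lemmas~\ref{lem:open} and~\ref{lem:conn},
\[
 \E V'\le(2\beta)^z(6^z+2)\,\OPTfl\le2(12\beta)^z\,\OPTfl .
\]
By Markov's inequality, $V'>8(12\beta)^z\,\OPTfl$ has probability at most $1/4$. So with constant probability the trial is kept and $V\le O(\Gamma)^z\,\OPTfl$.

We run $O(\log n)$ independent trials in parallel and output the one with the smallest $V$. This fails with probability $1/\poly(n)$. The algorithm consists of two batches of $O(\log^2n)$ parallel queries and $O(1)$ operations from Fact~\ref{fact:mpc}, which gives the stated rounds and space. \qed

\section{Clustering}\label{sec:cl}

The proof of the main theorem is now complete. We close by applying Lemma~\ref{lem:partner} directly to \textsc{$(k,z)$-Clustering}, with no reduction to \FL{} and no coreset.

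\begin{theorem}\label{thm:cl}
Let $z$, $P$, $s$ and the hash be as in Theorem~\ref{thm:fl}. Given an integer $k\ge1$, a number $\mu\in(0,1)$ and the aspect ratio $\Delta$ of $P$, a randomized MPC algorithm computes $F\subseteq P$ such that, with probability $1-1/\poly(n)$,
\[
 |F|\le(1+\mu)k\qquad\text{and}\qquad\cl_z(P,F)\le O(z\Gamma^2)^z\,\mu^{-1}\,\OPTcl .
\]
It takes $O(\log_sn)$ rounds and $\Lambda\poly(d)\log(2\Delta)\cdot\tilde O(n)$ total space.
\end{theorem}

For every fixed $z$ this improves the dependence on $\mu$ in the ratio $\Gamma^{O(z)}\mu^{-2}$ of \cite[Theorem~5.1]{CGJ24}. For growing $z$, our bound has a factor $z^z$ that their statement does not have.

\subsection{Choosing the Centers}

The factor $2$ in Algorithm~\ref{alg:fl} may leave several points open even in a very tight cluster, so we drop it.

\begin{algorithm}[H]
\caption{Choosing the centers}\label{alg:cl}
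\begin{algorithmic}[1]
\State draw the labels $t_p$ as in Algorithm~\ref{alg:fl}, independently of the approximate balls
\State $F\gets\{p\in P:\text{no }q\in A(p,\beta t_p)\text{ has }t_q<t_p\}$
\end{algorithmic}
\end{algorithm}

We now define clusters and partners using an optimal set $C$ of at most $k$ centers. The \emph{leader} of a cluster is its point of smallest label. It is the partner of every other point of the cluster.

\begin{lemma}[Number of Centers]\label{lem:size}
$\E\max\{|F|-k,0\}\le2^z\,\OPTcl$.
\end{lemma}

\begin{proof}
There are at most $k$ leaders. If $p\in F$ is not a leader, then $t_{\pi(p)}<t_p$, so $\pi(p)\notin A(p,\beta t_p)$, and therefore $t_p<\dist(p,\pi(p))$. This last event has probability at most $\E\dist^z(p,\pi(p))$, because $\pi(p)$ is independent of $t_p$. Sum over $p$ and apply Lemma~\ref{lem:partner}.
\end{proof}

For the connection cost we follow smallest labels and reveal them along the way, as in~\cite{ANS17,CGJ24}. Since our labels are also the radii, the steps shrink geometrically in expectation.

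\begin{lemma}[Connection Cost]\label{lem:walk}
Every $p\in P$ satisfies $\dist(p,F)\le\beta n$, and $\E\cl_z(P,F)\le4^z\,\OPTcl+(4z\beta)^zk$.
\end{lemma}

\begin{proof}
Start at a point $x_0$. While $x_i\notin F$, move to the point $x_{i+1}$ of smallest label in $A(x_i,\beta t_{x_i})$. Labels decrease along this walk, so it reaches $F$ in fewer than $n$ steps. Let $T_i:=t_{x_i}$ if $x_i$ is defined, and $T_i:=0$ otherwise. Then $\dist(x_0,F)\le\beta\sum_iT_i\le\beta n$.

Now let $x_0$ be the leader of a cluster $Q$ with $m$ points, so that $\E T_0^z\le1/m$. Reveal the labels in $Q$ first, and then the labels in each ball as the walk inspects it. On arrival at $x_i$, the smallest revealed label is $T_i$, the next ball is determined, and the unrevealed labels are still independent with their original distribution. Condition further on the set $N$ of points in the next ball whose labels are below $T_i$. All of these points are unrevealed. If $N$ is empty, then $T_{i+1}=0$. Otherwise $T_{i+1}^z$ is the minimum of $|N|\ge1$ variables that are uniform in $(0,T_i^z)$. In both cases the conditional mean of $T_{i+1}^z$ is at most $T_i^z/2$. Hence $\E T_i^z\le2^{-i}/m$. Minkowski's inequality and the bound $2^{-1/z}\le1-1/(2z)$ give
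\[
 \big(\E\dist^z(x_0,F)\big)^{1/z}\le\beta m^{-1/z}\sum_{i\ge0}2^{-i/z}\le2z\beta\,m^{-1/z}.
\]
Every $p\in Q$ has $\dist(p,x_0)\le\dist(p,\pi(p))$. So by~\eqref{eq:tri},
\[
 \sum_{p\in Q}\E\dist^z(p,F)\le2^{z}\Big(\sum_{p\in Q}\E\dist^z(p,\pi(p))+(2z\beta)^z\Big).
\]
Sum over the at most $k$ clusters and apply Lemma~\ref{lem:partner}.
\end{proof}

\subsection{MPC Implementation: Proof of Theorem~\ref{thm:cl}}

If $P$ occupies at most $k$ locations, we find them by sorting and output them. Otherwise, compute the largest distance $W$ from one fixed point of $P$ to the others. Some optimal cluster contains two different locations, so $W/(2\Delta)\le(\OPTcl)^{1/z}\le nW$. Thus, among $O(\log(n\Delta))$ powers of two, there is a guess $g$ with $g/2\le(\OPTcl)^{1/z}\le g$.

For each guess $g$, multiply all distances by $(\mu k/4)^{1/z}/(2g)$ and run $O(\log n)$ trials as in Section~\ref{sec:impl}, now with Algorithm~\ref{alg:cl} and $M=\beta n$. All trials run in parallel, within the stated rounds and space. Among the kept trials with $|F|\le(1+\mu)k$, output one that minimizes $\cost(a)$ in the original units.

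For the right guess, the rescaled instance satisfies $\mu k/4^{z+1}\le\OPTcl\le\mu k/2^{z+2}$. By Lemma~\ref{lem:size} and Markov's inequality, $|F|>(1+\mu)k$ has probability at most $1/4$. By Lemma~\ref{lem:walk} and Markov's inequality, $\cl_z(P,F)\le O(z\beta)^zk$ except with probability $1/4$. A label below $1/(4n)$ occurs with probability at most $1/4$. So with constant probability a trial is kept, has at most $(1+\mu)k$ centers, and by Lemma~\ref{lem:assign} satisfies
\[
 \cl_z(P,F)\le\cost(a)\le O(z\beta^2)^z\,k\le O(z\Gamma^2)^z\,\mu^{-1}\,\OPTcl .
\]
With probability $1-1/\poly(n)$ some trial does so, and the output costs no more than its assignment. \qed

\end{document}
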